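# A Sharp Threshold for Internal Feature Learning in Infinitely Wide Pre-Norm Transformers: How a Large First Step Reshapes Early Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Under depth-μP, the internal features of a depth-$L$ Transformer stop learning as $L$ grows, and raising the learning rate inflates the residual stream. We determine how far this obstruction extends under pre-normalization. We study an infinitely wide, single-head Transformer with branch multiplier $L^{-1/2}$, smooth MLPs and a frozen readout. It is trained by full-batch gradient descent on the square loss, with linearly independent tokens and labels $\pm1$.

For large $L$, a first step of large size $\lambda$ takes the stream to norm $\Theta(\lambda)$. For later step sizes in an explicit range, an early window follows in which the loss falls monotonically by a constant. Over this window the MLP features move by $\Theta(\min\{1,\lambda/\sqrt L\})$, so the collapse ends exactly at $\lambda\asymp\sqrt L$. For $\sqrt L\ll\lambda\le L$ it is *reversed*: the internal matrices carry all but a vanishing share of the squared gradient. In particular, a constant learning rate $sL$, with $s$ small, gives order-one internal learning in two steps of exact backpropagation. On an explicit family of inputs, it gives non-uniform attention in three.

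## 1. Introduction

Depth-μP multiplies each residual branch by $L^{-1/2}$ and uses an order-one learning rate (Yang et al., 2024). In Transformers it leaves the matrices inside each block asymptotically frozen (Bordelon et al., 2024).

The Neural Feature Dynamics analysis of Transformers (Anonymous; hereafter the *NFD paper*) quantifies this collapse. Internal features move by $O(L^{-1/2})$, and attention becomes uniform. Amplifying the internal learning rates makes the stream grow like $\sqrt L$. That paper argues that non-trainable normalization leaves these depth orders unchanged. It therefore modifies the backward pass, and recovers full internal learning only with misaligned gradients. Other work changes the multiplier to $1/L$ (Dey et al., 2025).

The argument about normalization assumes a stream of order one. In a pre-norm network, a larger stream is invisible to the blocks and the readout, and it damps later gradients. This leaves a question open: how large a learning rate does the collapse survive, and can exact gradient descent be stable beyond that point?

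*Table 1.* Orders for a constant learning rate $\lambda$ during the early window, in the setting of Section 2.

| | $1\ll\lambda\ll\sqrt L$ | $\lambda\asymp\sqrt L$ | $\sqrt L\ll\lambda\le cL$ |
|---|---|---|---|
| Stream norm | $\lambda$ | $\sqrt L$ | $\lambda$ |
| Steps in the window | $\lambda$ | $\sqrt L$ | $L/\lambda$ |
| Loss decrease | $1$ | $1$ | $1$ |
| MLP feature movement | $\lambda/\sqrt L$ | $1$ | $1$ |
| Gradient share of embedding and output projections | $1$ | $1$ | $O(\sqrt L/\lambda)$ |

We answer this question for early training at infinite width, with a frozen readout and linearly independent tokens. Our contributions are as follows.

- **Stability far above the depth-μP rate.** After a large first step, outputs and internal features stay bounded. At a constant rate $\lambda$, each later step in the window lowers the loss by $\Theta(1/\lambda+\lambda/L)$ (Theorem 3.1). The window may contain a number of steps that grows with $L$.

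- **A matching lower bound and construction.** Within the window, order-one MLP and value learning requires $\lambda\gtrsim\sqrt L$, and this suffices (Theorem 3.2). Gradient misalignment is therefore not a necessary cost of internal learning.

- **A reversed collapse.** For $\sqrt L\ll\lambda\le L$, the matrices that write to the stream are the suppressed ones (Theorem 3.3). For a single sequence with a majority token, attention becomes non-uniform in this phase (Theorem 3.4).

Appendices A–F contain the proofs, and Appendix G discusses related work.

## 2. Warm-Up: The First Step in a Pre-Norm Transformer

On $\mathbb R^N$, write $\langle u,u'\rangle=u^\top u'/N$ and $(u\otimes u')z=\langle u',z\rangle u$. Put $\epsilon=L^{-1/2}$.

The training set is a fixed finite list of sequences with labels $y_i$. The distinct tokens of sequence $i$ are $\xi_a$, $a\in\mathcal I_i$. Token $a$ fills a fraction $\omega_a>0$ of the positions, and $a_i$ is the first token.

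There are $2L$ sublayers:
$$
\begin{gathered}
h_{0,a}=E\xi_a,\qquad r_{\ell,a}=\sqrt{\|h_{\ell-1,a}\|^2+\nu},\qquad n_{\ell,a}=h_{\ell-1,a}/r_{\ell,a},\\
x_{\ell,a}=U_\ell n_{\ell,a},\qquad h_{\ell,a}=h_{\ell-1,a}+\epsilon W_\ell o_{\ell,a},\qquad f_i=\langle w,n_{2L+1,a_i}\rangle .
\end{gathered}\tag{1}
$$
Here $\nu>0$ is the RMSNorm stabilizer. Even sublayers are MLPs, with $o_a=\phi(x_a)$. Odd sublayers are attention, with values $x_a$, queries $q_a=Q_\ell n_a$ and keys $k_a=K_\ell n_a$. Within each sequence,
$$
S_{ab}=\langle q_a,k_b\rangle,\qquad A_{ab}=\frac{\omega_be^{S_{ab}}}{\sum_{b'}\omega_{b'}e^{S_{ab'}}},\qquad o_a=\sum_bA_{ab}x_b .
$$
This is ordinary attention with equal tokens merged. We call $U,Q,K$ the *inner* matrices and $E,W$ the *outer* matrices. All initial entries are independent, with law $\mathcal N(0,1)$ in $E,w$ and $\mathcal N(0,1/N)$ elsewhere.

**Assumption 2.1.** The labels are $\pm1$. The tokens $\xi_a$, listed over all sequences, are linearly independent. The activation $\phi$ is $C^2$ and not affine, and $\phi',\phi''$ are bounded.

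GELU, SiLU and tanh qualify. Tokens may repeat within a sequence, but different sequences share none. Constants $c,C>0$, including those implicit in $O(\cdot)$, depend only on the data, $\phi$ and $\nu$.

**Training.** We freeze $w$ and train all other parameters $\theta$ on $\mathcal L=\frac12\sum_i(f_i-y_i)^2$:
$$
\theta^1=\theta^0-\lambda\nabla\mathcal L(\theta^0),\qquad \theta^{m+1}=\theta^m-\eta\nabla\mathcal L(\theta^m)\quad(m\ge1).
$$
Matrix norms and gradients use the Hilbert–Schmidt structure induced by $\langle\cdot,\cdot\rangle$ and the Euclidean product on inputs. This is the μP convention, and $\lambda=\eta\asymp1$ is depth-μP.

**Backward dynamics.** The gradient $g_\ell=\nabla_{h_\ell}\mathcal L$ starts from
$$
g_{2L,a_i}=(f_i-y_i)(w-f_in_{2L+1,a_i})/r_{2L+1,a_i},
$$
with $g_{2L,a}=0$ for the other tokens.

Put $p_\ell=W_\ell^*g_\ell$ and $d_\ell=d^U_\ell=\Lambda_\ell p_\ell$. Here $(\Lambda p)_a$ is $\phi'(x_a)p_a$ in an MLP and $\sum_bA_{ba}p_b$ in attention. In attention also put
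$$
s_{ab}=A_{ab}\langle p_a,x_b-o_a\rangle,\qquad d^Q_a=\sum_bs_{ab}k_b,\qquad d^K_b=\sum_as_{ab}q_a .
$$
With $M$ ranging over the inner matrices of sublayer $\ell$,
$$
g_{\ell-1}=g_\ell+\frac\epsilon{r_\ell}(I-n_\ell\otimes n_\ell)\sum_MM^*d^M_\ell, \tag{2}
$$
$$
\nabla_E\mathcal L=\sum_ag_{0,a}\xi_a^\top,\qquad \nabla_{W_\ell}\mathcal L=\epsilon\sum_ag_{\ell,a}\otimes o_{\ell,a},\qquad \nabla_M\mathcal L=\epsilon\sum_ad^M_{\ell,a}\otimes n_{\ell,a}. \tag{3}
$$

### 2.1. Infinite-width dynamics

Replace $w$ and the columns of $E^0$ by independent standard Gaussian variables. For each square matrix $M$, take two further infinite-dimensional separable spaces $\mathcal G_M,\mathcal G_{M^\top}$ of centered Gaussians, with all these objects independent. Let $\mathcal H$ be the $L^2$ space that they generate. Fix surjective isometries $J_M:\mathcal H\to\mathcal G_M$ and $J_{M^\top}:\mathcal H\to\mathcal G_{M^\top}$.

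**Proposition 2.2.** *Fix $L,\lambda,\eta$ and the number of steps. As $N\to\infty$, all inner products between the vectors above converge almost surely. The limits are obtained by running the same equations in $\mathcal H$, with*
$$
M^0=J_M+J_{M^\top}^* .
$$

The two summands are the Gaussian and interaction terms of NFD. All results below concern this limit, at finite $L$.

### 2.2. The first update

The relevant scales are
$$
\kappa=\frac\lambda{\sqrt L},\qquad \mu=\sqrt{1+\kappa^2},\qquad \rho=\frac\kappa\mu,\qquad \sigma=\frac\mu\lambda=\sqrt{\frac1{\lambda^2}+\frac1L}.
$$
Note that $\rho\asymp\min\{1,\kappa\}$, $\rho\sigma=\epsilon$ and $\mu^{-2}+\rho^2=1$.

**Proposition 2.3.** *The variables $g^0,o^0,d^0,n^0$ have norm at most $C$. The first step leaves $Q$ and $K$ unchanged and gives*
$$
E^1=E^0-\lambda\sum_bg^0_{0,b}\xi_b^\top,\qquad W^1_\ell=W^0_\ell-\kappa\sum_bg^0_{\ell,b}\otimes o^0_{\ell,b},\qquad U^1_\ell=U^0_\ell-\kappa\sum_bd^0_{\ell,b}\otimes n^0_{\ell,b}.
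$$
*Every $g^0_{\ell,a}$ is orthogonal to every $n^0_{j,b}$.*

This orthogonality suggests why a very large step can be harmless. The step fills the stream with the directions $g^0$, while the large update of $U$ reads only the directions $n^0$. Later gradients do reintroduce those directions, and controlling this feedback is the main task of the proof.

## 3. Internal Learning after a Large Step

Define the effective step size and the effective time by
$$
\gamma=\eta\sigma^2,\qquad t_m=(m-1)\gamma .
$$
There are constants $\sigma_0,t_*\in(0,1)$ such that the following theorems hold under Assumption 2.1 whenever
$$
\sigma\le\sigma_0,\qquad m\ge1,\qquad t_m\le t_* . \tag{4}
$$
The first condition only requires $\lambda$ and $L$ to be large. The last defines the *early window*.

### 3.1. Stable descent

**Theorem 3.1.** *Under (4), $c\lambda\le\|h^m_{\ell,a}\|\le C\lambda$ for all $\ell,a$. The outputs, the logits and the norms of $x,o,q,k$ are bounded by $C$. If $m\ge2$, then*
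$$
c\gamma\le\mathcal L(\theta^{m-1})-\mathcal L(\theta^m)\le C\gamma .
$$

Hence, whenever $\gamma\le t_*$, the loss falls by a constant over the window.

### 3.2. The threshold for internal learning

As in the NFD paper, we compare a feature with the one that its initial matrix would produce:
$$
X^M_\ell=\max_a\|(M^m_\ell-M^0_\ell)\,n^m_{\ell,a}\|,\qquad M\in\{U,Q,K\}.
$$
Write $\operatorname{rms}u_\ell=(L^{-1}\sum_\ell u_\ell^2)^{1/2}$. A subscript restricts the sum to one type of sublayer.

**Theorem 3.2.** *Under (4):*

*(i) Every $X^M_\ell$ is at most $C(\rho t_m+L^{-1/2})$. So is $\operatorname{rms}_{\rm att}\max_{a,b}|S^m_{\ell,ab}|$.*

*(ii) We have $\operatorname{rms}_{\rm MLP}X^U_\ell\ge c\rho t_m$. If $\lambda\ge\sqrt L$, the values also satisfy $\operatorname{rms}_{\rm att}X^U_\ell\ge ct_m$.*

By (i), no choice of $\eta$ avoids the collapse within the window when $\lambda=o(\sqrt L)$. By (ii), this threshold is sharp.

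Part (i) also shows that normalization changes depth orders. The NFD formula predicts a movement of order $\lambda/\sqrt L$ after one step. Here that movement is $O(L^{-1/2})$, however large $\lambda$ is.

### 3.3. Suppressed learning in the outer matrices

All parameters share one learning rate. A group's share of $\|\nabla\mathcal L\|^2$ is therefore its share of the first-order loss decrease.

**Theorem 3.3.** *Under (4), if $\lambda\le L$, then*
$$
\frac c{1+\kappa^2}\le\frac{\|\nabla_{E,W}\mathcal L(\theta^m)\|^2}{\|\nabla\mathcal L(\theta^m)\|^2}\le\frac C{1+\kappa}.
$$

For $\sqrt L\ll\lambda\le L$, the first step sets the outer matrices. The inner matrices then account for almost all of the descent in the window.

### 3.4. Non-uniform attention

Let $\operatorname{osc}_\ell=\max_{b,b'}(S^m_{\ell,a_1b}-S^m_{\ell,a_1b'})$. This is the largest log-ratio between the weights that the first token gives to two positions.

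**Theorem 3.4.** *Suppose the training set is one sequence with at least two distinct tokens, one of which fills more than half of the positions. There is a constant $\kappa_0\ge1$ such that, under (4), if $\kappa_0\sqrt L\le\lambda\le L$ and $m\ge3$, then*
$$
\operatorname{rms}_{\rm att}\operatorname{osc}_\ell\ge ct_m^2-CL^{-1/2}.
$$

The smallest example is a CLS token followed by two equal tokens.

## 4. Design Tradeoffs Revealed by the Threshold

### 4.1. Constant learning rates

If $\eta=\lambda$, then $\gamma=1/\lambda+\lambda/L$, and Theorems 3.1–3.3 give Table 1. Training slows down as the rate rises to $\sqrt L$ and then speeds up again.

**Corollary 4.1.** *Under Assumption 2.1, fix $0<s\le t_*/4$ and set $\lambda=\eta=sL$. For all large $L$:*

- *the second and third updates each lower the loss by $\Theta(s)$;*
- *after two updates, MLP and value features have moved by $\Theta(s)$ in rms;*
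- *for the data of Theorem 3.4, $\operatorname{rms}_{\rm att}\operatorname{osc}_\ell\ge cs^2$ after three updates.*

*Proof.* For large $L$ we have $s\le\gamma\le2s$, so $t_3\le t_*$. Also $\sigma\to0$ and $\kappa\to\infty$. Apply Theorems 3.1, 3.2 and 3.4. ∎

### 4.2. One step of warm-up

Take $\lambda=\kappa_0\sqrt L$ and $\eta=sL$. Again $s\le\gamma\le2s$, so the conclusions of Corollary 4.1 hold. By Theorem 3.3, the outer matrices now also keep a constant share of the gradient.

A known symmetry suggests this case. Dividing the stream of a pre-norm network by $\sqrt L$ turns its multiplier into $1/L$. The symmetry does not settle either side of the threshold. Below it, the initial branches are too large to be summed in norm. Above it, the first update has unbounded operator norm.

### 4.3. What is given up

The stream is not bounded in depth, so these schedules do not meet the NFD paper's definition of residual stability. Within the window, Theorems 3.1 and 3.2 show that they learn internally at order one only if the stream reaches size $\sqrt L$. The first step also dilutes the Gaussian increments of the forward pass by a factor $\lambda$, and we do not claim that this step lowers the loss.

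The NFD paper reports that amplified rates work well in its pre-norm ViT, despite the predicted growth. Our results are consistent with this. They do not cover that experiment, which amplifies only the inner matrices.

## 5. Conclusion

In the pre-norm setting studied here, the early internal collapse extends to every large first step of size $o(\sqrt L)$, and no further. Beyond that threshold, unmodified gradient descent learns internal features while reducing the loss. Training past the early window, finite width, shared tokens and a trained readout remain open.

## A. Initialization

We suppress indices where possible. The norm of a token-indexed family is its largest norm, and $\|\cdot\|_p$ is the $L^p$ norm. We use three kinds of orthogonal projection:

- $P$ projects onto the sum of all $\mathcal G_{W_\ell}$ and the span of the columns of $E^0$.
- $P_\ell$ projects onto $\bigoplus_M\mathcal G_{M^\top}$, over the inner matrices $M$ of sublayer $\ell$.
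- $\Pi_\ell$ is conditional expectation given $\mathcal G_{U_\ell}$.

A family is *nondegenerate* if its Gram matrix has spectrum in $[c,C]$.

If a centered Gaussian family is nondegenerate, so are its images under $\phi$ and $\phi'$. Indeed, a nontrivial linear combination of these images is a nonconstant continuous function of a vector with full support, so it has positive norm. Compactness of the set of covariances makes the bound uniform.

### A.1. Proof of Proposition 2.2

Training is a Tensor Program. It uses products with the initial matrices and their transposes, coordinate averages, and pseudo-Lipschitz coordinatewise maps with scalar parameters.

The Master Theorem (Yang & Hu, 2021, Theorem 7.4) assigns a random variable $Z^u$ to each vector $u$ of such a program, and states that averages converge almost surely to expectations. Coordinatewise maps act directly on these variables, and
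$$
Z^{Mu}=\hat Z^{Mu}+\sum_{u'}Z^{u'}\,\mathbb E\frac{\partial Z^u}{\partial\hat Z^{M^\top u'}},
$$
where the sum is over earlier products $M^\top u'$. The variables $\hat Z$ are centered and jointly Gaussian, with $\mathbb E\hat Z^{Mu}\hat Z^{Mu'}=\mathbb EZ^uZ^{u'}$. Families for different matrices or orientations are independent of each other and of the initial vectors.

The choice $\hat Z^{Mu}=J_MZ^u$ has these properties. Each $Z^u$ is a $C^1$ function of finitely many Gaussians, with polynomially bounded derivative. Gaussian integration by parts therefore identifies the sum with $J^*_{M^\top}Z^u$. ∎

By dominated convergence, $\phi$ maps $C^1$ curves in $\mathcal H$ to $C^1$ curves and obeys the chain rule. Thus (3) also gives the derivative of $\mathcal L$ along parameter segments in the limit.

### A.2. First forward and backward passes

**Forward pass.** Suppose $h^0_{\ell-1}\in\operatorname{ran}P$. Then $x^0=J_Un^0$, $q^0=J_Qn^0$ and $k^0=J_Kn^0$, so $A^0_{ab}=\omega_b$.

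The variable $o^0$ is $\mathcal G_U$-measurable, so $J^*_{W^\top}o^0=0$ and $h^0_\ell=h^0_{\ell-1}+\epsilon J_Wo^0$. These increments lie in mutually orthogonal spaces, and $\|o^0\|_4\le C$.

The Gram matrix of $h^0_\ell$ is therefore bounded and dominates that of $\xi$. Hence $c\le r^0\le C$, the family $n^0_\ell$ is nondegenerate, and $f^0=0$.

**Backward pass.** Suppose $Pg^0_\ell=0$. Then $p^0=J_{W^\top}g^0_\ell$ is centered and independent of $\mathcal G_U$. Hence $s^0_{ab}=0$ and $\Pi_\ell d^0_\ell=0$, and so $U^*d^0=J_{U^\top}d^0\perp n^0$. By induction,
$$
g^0_{\ell,a}=\chi_aw+\epsilon\sum_{j>\ell}J_{U_j^\top}d^0_{j,a}/r^0_{j,a}, \tag{5}
$$
where $\chi_{a_i}=-y_i/r^0_{2L+1,a_i}$ and all other $\chi_a$ vanish.

Orthogonality gives $\|g^0_{\ell-1}\|^2\le(1+C/L)\|g^0_\ell\|^2$. Thus $\|g^0\|\le C$ and $\|d^0\|_4\le C$. Together with (3), this proves Proposition 2.3. ∎

### A.3. A reference stream

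Let $\bar\phi$ be the mean of $\phi$ under the standard Gaussian law. Define
$$
\bar H_{\ell,a}=-\sum_b(\xi_b^\top\xi_a)\,g^0_{0,b}-\frac{\bar\phi}L\sum_{j\le\ell}\sum_b\mathbb E[o^0_{j,b}]\,g^0_{j,b}. \tag{6}
$$
Put $\bar R_{\ell,a}=\|\bar H_{\ell-1,a}\|$, $\bar n_\ell=\bar H_{\ell-1}/\bar R_\ell$ and $\bar x_\ell=J_U\bar n_\ell$. By (5), $P\bar H=0$ and $\|P_j\bar H_\ell\|\le C\epsilon$.

**Lemma A.1.** *For large $L$, the families $\bar H_\ell$ and $\bar n_\ell$ are nondegenerate, and $|\langle w,\bar n_{\ell,a}\rangle|\le1-c$.*

*Proof.* In attention, $d^0_{j,a}=\omega_aJ_{W^\top}\sum_{b\in\mathcal I_i}g^0_{j,b}$ for $a\in\mathcal I_i$. Its norm is at least $\omega_a|\chi_{a_i}|$. By (5), $\|g^0_{\ell,a}\|\ge c$ for every token and every $\ell\le L$.

In an MLP sublayer $\ell\le L$, the Gram matrix of $d^0_\ell$ is the entrywise product of those of $\phi'(x^0_\ell)$ and $g^0_\ell$. By the Schur product theorem, it dominates $c\operatorname{diag}(\|g^0_{\ell,a}\|^2)$. So $d^0_\ell$ is nondegenerate.

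Let $P'$ project onto $\bigoplus_{j\le\delta L}\mathcal G_{U_j^\top}$, where $4/L\le\delta\le1$. Combine (6) over $a$ with a unit coefficient vector, and apply $P'$. The first sum then has norm at least $c\sqrt\delta$. In the second sum only the indices $j\le\delta L$ survive, so its norm is at most $C\delta^{3/2}$.

A small fixed $\delta$ leaves a positive lower bound. The last claim follows because $P'w=0$. ∎

Since $\bar n\perp n^0$, each $\bar x_{\ell,a}$ is a standard Gaussian independent of $(x^0_\ell,\mathcal G_{W_\ell^\top})$.

## B. Later Forward Passes

We need two tools. The first bounds the interaction terms of all layers together.

**Lemma B.1.** *Let $P_1,\dots,P_\ell$ be any orthogonal projections with mutually orthogonal ranges. Suppose $u_j=u_{j-1}+Y_j+V_j$, where each $Y_j$ is annihilated by all of them. Then*
$$
\Big(\sum_{j\le\ell}\|P_ju_{j-1}\|^2\Big)^{1/2}\le\|u_0\|+\sum_{j<\ell}\|V_j\|.
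$$

*Proof.* We have $P_ju_{j-1}=P_ju_0+\sum_{j'<j}P_jV_{j'}$. Apply Minkowski's inequality, and then Bessel's inequality to $u_0$ and to each $V_{j'}$. ∎

The second tool is a pair of norms adapted to the first update. Put $T=I+(\mu-1)P$, $\|u\|_+=\|Tu\|$ and $\|u\|_-=\|T^{-1}u\|$. Then
$$
\|u\|/\mu\le\|u\|_-\le\|u\|\le\|u\|_+\le\mu\|u\|,\qquad|\langle u,u'\rangle|\le\|u\|_+\|u'\|_- .
$$
The operator $T$ fixes $w$, $g^0$ and $\bar H$, and multiplies $n^0$ by $\mu$.

For any parameter $\theta$, let $\Delta$ denote its displacement **from $\theta^1$**. Set
$$
\operatorname{dist}(\theta)=\max_{\ell,\ M\text{ inner}}\Big\{\frac{\|T\Delta E\|}\lambda,\ \frac{\|T\Delta W_\ell\|}\kappa,\ \frac{\|\Delta M_\ell\|}\rho\Big\},\qquad\tau=\operatorname{dist}(\theta)+\sigma .
$$
In Appendices B and C, assume that $\tau$ is below a small constant. Write $H=h/\lambda$, $R=r/\lambda$ and $\beta_\ell=\|P_\ell n_\ell\|$. We often use $\epsilon\sigma\rho=1/L$ and $\epsilon\le\sigma\le\tau$.

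By Proposition 2.3, $x_\ell=J_Un_\ell+e_\ell$, where
$$
e_\ell=J^*_{U^\top}n_\ell-\kappa\sum_b\langle n^0_{\ell,b},n_\ell\rangle d^0_{\ell,b}+\Delta U_\ell n_\ell . \tag{7}
$$
Also $H_\ell=H_{\ell-1}+Y_\ell+V_\ell$, where
$$
Y_\ell=\frac\epsilon\lambda J_Wo_\ell,\qquad V_\ell=\frac\epsilon\lambda(J^*_{W^\top}+\Delta W_\ell)o_\ell-\frac1L\sum_b\langle o^0_{\ell,b},o_\ell\rangle g^0_{\ell,b}. \tag{8}
$$

**Lemma B.2.** *We have $\sum_\ell\beta_\ell^2\le C$. Moreover, for every $\ell$,*
$$
\|H_\ell-\bar H_\ell\|_+,\quad\|n_\ell-\bar n_\ell\|_+,\quad\|x_\ell-\bar x_\ell\|,\quad\beta_\ell,\quad|A_{ab}-\omega_b|\ \le\ C\tau,
$$
$$
\|e_\ell\|,\quad\|q_\ell-J_Qn_\ell\|,\quad\|k_\ell-J_Kn_\ell\|,\quad|S_{ab}|\ \le\ C(\beta_\ell+\rho\tau).
$$

*Proof.* Let $\mathcal E_j=\|H_j-\bar H_j\|_+$, so that $\mathcal E_0\le C\tau$. Let $c_0$ be half of the lower bound for $\bar R$. Suppose inductively that $\mathcal E_j\le c_0$ for all $j<\ell$.

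For $j\le\ell$ we then have $c\le R_j\le C$ and $\|n_j-\bar n_j\|_+\le C(\mathcal E_{j-1}+\sigma)$. Since $\kappa\|Pn_j\|\le\rho\|n_j-\bar n_j\|_+$, equation (7) gives
$$
\|e_j\|\le\beta_j+C\rho(\mathcal E_{j-1}+\tau).
$$
In particular, $\|o_j\|\le C$.

Hold $A$ fixed and replace $x_j$ by $J_Un_j$. This makes $o_j$ measurable with respect to $\mathcal G_U$, so $\|J^*_{W^\top}o_j\|\le C\|e_j\|$.

Replace $x_j$ by $\bar x_j$ instead. By independence, $\langle o^0_{j,b},o_j\rangle$ becomes $\bar\phi\,\mathbb Eo^0_{j,b}$, which is zero in attention. Comparing (8) with (6) therefore gives
$$
\begin{aligned}
\|V_j-(\bar H_j-\bar H_{j-1})\|_+&\le C\epsilon\sigma\|e_j\|+\frac CL(\tau+\|x_j-\bar x_j\|)\\
&\le C\epsilon\sigma\beta_j+\frac CL(\mathcal E_{j-1}+\tau).
\end{aligned}
$$

Put $B=(\sum_{j\le\ell}\beta_j^2)^{1/2}$, so that $\epsilon\sum_{j\le\ell}\beta_j\le\sqrt2B$. Lemma B.1 gives $B\le C(1+\sigma B)$. Since $\sigma$ is small, $B\le C$.

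The $Y_j$ are orthogonal, so $\|\sum_{j\le\ell}Y_j\|_+\le C\mu/\lambda=C\sigma$. Hence
$$
\mathcal E_\ell\le C\tau+\frac CL\sum_{j<\ell}\mathcal E_j .
$$
Gronwall's inequality gives $\mathcal E_\ell\le C\tau\le c_0$, which closes the induction.

Next, $\beta_\ell\le\|n_\ell-\bar n_\ell\|+\|P_\ell\bar n_\ell\|\le C\tau$. Finally, $q-J_Qn=(J^*_{Q^\top}+\Delta Q)n$, and likewise for $k$. Since $J_Qn\perp J_Kn$, the bounds on $S$ and $A$ follow. ∎

## C. Later Backward Passes

Write $G=\lambda g$, $\pi=p/\sigma$, $D^M=d^M/\sigma$ and $D=D^U$. Equation (2) becomes
$$
G_{\ell-1}=G_\ell+\frac{\epsilon\sigma}{R_\ell}(I-n_\ell\otimes n_\ell)\sum_MM^*D^M_\ell . \tag{9}
$$
Define the linear maps
$$
z_\ell(G)=J_{W^\top}G/\mu,\qquad\zeta_\ell(G)=-\rho\sum_b\langle g^0_{\ell,b},G\rangle o^0_{\ell,b}.
$$
They satisfy $\|z(G)\|_4\le C\|G\|_-$ and $\|\zeta(G)\|_4\le C\rho\|G\|_-$. By Proposition 2.3,
$$
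\pi_\ell=z_\ell(G_\ell)+\zeta_\ell(G_\ell)+J_W^*G_\ell/\mu+\Delta W_\ell^*G_\ell/\mu . \tag{10}
$$
The last two terms have norms $\beta'_\ell:=\|J_W^*G_\ell\|/\mu$ and at most $\rho\tau\|G_\ell\|_-$, respectively. In particular, $\|\pi_\ell\|$ and $\|D^M_\ell\|$ are at most $C\|G_\ell\|_-$.

Let $\bar\Lambda$ be $\Lambda$ evaluated at $x=\bar x$ and $A_{ab}=\omega_b$. Hölder's inequality, the boundedness of $\phi'$ and Lemma B.2 give
$$
\|(\Lambda-\bar\Lambda)u\|_{4/3}\le C\tau\|u\|_4,\qquad\|(\Lambda-\bar\Lambda)u\|\le C\sqrt\tau\,\|u\|_4 . \tag{11}
$$
Also $\|J_U^*u\|\le C\|u\|_{4/3}$, because unit vectors of $\mathcal G_U$ are bounded in $L^4$.

Define, tokenwise,
$$
\Phi_\ell G=\rho^{-1}J_U^*\bar\Lambda\zeta(G)-\mu\sum_b\big\langle d^0_b,\bar\Lambda(z(G)+\zeta(G))\big\rangle n^0_b,\qquad F_\ell=\bar R_\ell^{-1}(I-\bar n_\ell\otimes\bar n_\ell)\Phi_\ell .
$$
Both operators are bounded by $C$ in $\|\cdot\|_-$.

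Put $\bar f_i=\langle w,\bar n_{2L+1,a_i}\rangle$. Define the reference gradient by
$$
\bar G_{2L,a_i}=\frac{(\bar f_i-y_i)(w-\bar f_i\bar n_{2L+1,a_i})}{\bar R_{2L+1,a_i}},\qquad\bar G_{\ell-1}=\bar G_\ell+\frac1LF_\ell\bar G_\ell,
$$
with $\bar G_{2L,a}=0$ for the other tokens. Then $\|\bar G_\ell\|_-\le C$.

Finally, put $\bar\zeta=\zeta(\bar G)$, $\bar\pi=z(\bar G)+\bar\zeta$ and $\bar D=\bar\Lambda\bar\pi$. No barred quantity depends on $\theta$.

**Lemma C.1.** *We have $\sum_\ell\beta_\ell'^2\le C$ and $\|G_\ell-\bar G_\ell\|_-\le C\tau$. Moreover,*
$$
\|D_\ell-\bar D_\ell\|+\|D^Q_\ell\|+\|D^K_\ell\|\le C(\beta'_\ell+\sqrt\tau).
$$

*Proof.* Let $\Gamma=\max_\ell\|G_\ell\|_-$. Call a term *small* if its $\|\cdot\|_-$ norm is at most $C(\beta'_\ell+(\beta_\ell+\rho\tau)\Gamma)$. We examine the terms of $\sum_MM^*D^M$.

1. Each $\Delta M^*D^M$ is small.
2. The vector $D^Q$ is a combination of keys with coefficients $O(\Gamma)$, and $J_Q^*J_K=0$. By Lemma B.2, $J_Q^*D^Q$ is small. The same argument applies to $J_K^*D^K$.
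3. Write $D=\bar\Lambda\zeta+(\Lambda-\bar\Lambda)\zeta+\Lambda(\pi-z-\zeta)+\Lambda z$. By (10) and (11), $J_U^*$ maps the second and third terms to small ones. In attention, $J_U^*\Lambda z=0$. In an MLP, $\Pi_\ell(\phi'(J_Un)z)=0$, so $\|J_U^*\Lambda z\|\le C\|e\|\|z\|_4$. Thus $J_U^*D-J_U^*\bar\Lambda\zeta$ is small.
4. The first update of $U$ contributes $-\kappa\sum_b\langle d^0_b,D\rangle n^0_b$. We have $\|\kappa n^0\|_-\le\rho$ and $\|d^0\|_4\le C$. By (10) and (11), replacing $D$ by $\bar\Lambda(z+\zeta)$ here causes a small error.

Therefore
$$
\sum_MM^*D^M=\sum_MJ_{M^\top}D^M+\rho\,\Phi_\ell G_\ell+\text{small}.
$$
The first sum on the right lies in $\operatorname{ran}P_\ell$, so its image under $n_\ell\otimes n_\ell$ is small. By Lemma B.2, the operator $(I-n\otimes n)/R$ is bounded in $\|\cdot\|_-$ and within $C\tau$ of its barred version. Hence (9) reads
$$
G_{\ell-1}=G_\ell+\frac1LF_\ell G_\ell+Y'_\ell+V'_\ell,
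$$
where $Y'_\ell\in\operatorname{ran}P_\ell$, $\|Y'_\ell\|\le C\epsilon\sigma\Gamma$, and $V'_\ell$ is $\epsilon\sigma$ times a small term.

Put $B'=(\sum_\ell\beta_\ell'^2)^{1/2}$. Then $\sum_\ell\|V'_\ell\|_-\le C(\sigma B'+\tau\Gamma)$. Apply Lemma B.1 to $G/\mu$ in reverse order, with the projections onto the spaces $\mathcal G_{W_\ell}$. It gives $B'\le C(\Gamma+\sigma B')$, so $B'\le C\Gamma$.

By orthogonality, every partial sum of the $Y'_\ell$ has norm at most $C\sigma\Gamma$. Also $\|G_{2L}-\bar G_{2L}\|\le C\tau$. Gronwall's inequality now yields $\|G_\ell-\bar G_\ell\|_-\le C\tau(1+\Gamma)$. Thus $\Gamma\le C+C\tau\Gamma$, so $\Gamma\le C$. This proves the first two claims.

By (10), $\|\pi_\ell-\bar\pi_\ell\|\le\beta'_\ell+C\tau$. The bound on $D-\bar D$ follows from (11). The bounds on $D^Q$ and $D^K$ follow from $\langle\bar\pi_a,\bar x_b\rangle=0$. ∎

## D. Descent and Internal Learning

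### D.1. The top sublayers

Call $\ell$ a *top sublayer* if $\ell\ge(2-\delta)L$, where $\delta$ is a small constant. Put
$$
\alpha_a=\langle w,\bar G_{2L,a}\rangle,\qquad\psi_\ell=-\sum_b\chi_bo^0_{\ell,b}.
$$
Then $\alpha_{a_i}=(\bar f_i-y_i)(1-\bar f_i^2)/\bar R_{2L+1,a_i}$. Lemma A.1 and $|y_i|=1$ give $|\alpha_{a_i}|\ge c$. All other $\alpha_a$ vanish.

Also $\|\psi_\ell\|\ge c$. In an MLP, this holds because $\phi(x^0)$ is nondegenerate. In attention, it holds because $o^0_{a_i}=J_U\sum_{b\in\mathcal I_i}\omega_bn^0_b$ and $n^0$ is nondegenerate.

In top sublayers, $\|g^0_{\ell,b}-\chi_bw\|\le C\sqrt\delta$ and $\|\bar G_\ell-\bar G_{2L}\|_-\le C\delta$. Hence, with constants independent of $\delta$,
$$
\langle w,\bar G_{\ell,a}\rangle=\alpha_a+O(\delta),\qquad\bar\zeta_{\ell,a}=\rho\big(\alpha_a\psi_\ell+O(\sqrt\delta)\big). \tag{12}
$$

**Lemma D.1.** *Let $\mathcal D_\ell=\operatorname{span}_b d^0_{\ell,b}$. In a top sublayer, the distance from $\bar D_{\ell,a_1}$ to $\mathcal D_\ell$ is at least $c$ for an MLP and at least $c\rho$ for attention.*

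*Proof.* Since $z(\bar G)\perp\bar\zeta$, equation (12) gives $\|\bar\pi_{a_1}\|^2\ge c(\mu^{-2}+\rho^2)=c$.

In an MLP, $\bar x_{a_1}$ is independent of $(\bar\pi,d^0)$. The squared distance is therefore at least $\operatorname{Var}(\phi'(\bar x_{a_1}))\,\|\bar\pi_{a_1}\|^2\ge c$.

In attention, $\mathcal D_\ell\subset\mathcal G_{W^\top}$ and $\bar\zeta\in\mathcal G_U$. The distance is therefore at least $\omega_{a_1}\|\sum_{b\in\mathcal I_1}\bar\zeta_b\|\ge c\rho$. ∎

We fix $\delta$ first and then choose $\sigma_0$ and $t_*$ small. In particular, there are at least $cL$ top sublayers of each type.

### D.2. Proof of Theorem 3.1

By (3), the components of $\nabla\mathcal L/\sigma$ are
$$
\sum_a\frac{G_{0,a}}\mu\xi_a^\top,\qquad\epsilon\sum_a\frac{G_{\ell,a}}\mu\otimes o_{\ell,a},\qquad\epsilon\sum_aD^M_{\ell,a}\otimes n_{\ell,a}. \tag{13}
$$
Consequently,
$$
\frac{\eta\|T\nabla_E\mathcal L\|}\lambda+\frac{\eta\|T\nabla_{W_\ell}\mathcal L\|}\kappa\le C\gamma\max_j\frac{\|G_j\|}\mu,\qquad\eta\nabla_M\mathcal L=\gamma\rho\sum_aD^M_a\otimes n_a . \tag{14}
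$$
By Lemma C.1, each step increases $\operatorname{dist}$ by at most $C\gamma$ while $\tau$ is small. Induction gives
$$
\tau\le C(t_m+\sigma) \tag{15}
$$
at $\theta^1,\dots,\theta^m$, and by convexity on the segments between them. Lemmas A.1 and B.2 now give the norm bounds.

Let $\bar\nabla$ be (13) evaluated at the barred quantities, with $D^Q=D^K=0$. Here $o$ is computed from $\bar x$ and $\omega$. Lemmas B.2 and C.1 give $\|\nabla\mathcal L/\sigma-\bar\nabla\|\le C\sqrt\tau$. Lemma D.1 and the nondegeneracy of $\bar n$ give $c\le\|\bar\nabla\|\le C$.

Integrating along the segment from $\theta^{m-1}$ to $\theta^m$, we obtain
$$
\mathcal L(\theta^{m-1})-\mathcal L(\theta^m)=\eta\sigma^2\Big(\|\bar\nabla\|^2+O\big(\sqrt{t_*+\sigma_0}\big)\Big)\asymp\gamma .\qquad∎
$$

### D.3. Proof of Theorem 3.2

The first update contributes at most $C\kappa\|Pn_\ell\|\le C\rho\tau$ to $X^M_\ell$. Later updates contribute at most $\rho\tau$. Part (i) follows from (15), $\rho\sigma=\epsilon$ and Lemma B.2.

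For part (ii), note that the first update of $U_\ell$ has range in $\mathcal D_\ell$. By (14) and Lemmas B.2 and C.1,
$$
(U^m_\ell-U^0_\ell)n^m_a\equiv-\rho t_m\Big(\sum_b\langle\bar n_b,\bar n_a\rangle\bar D_b+\mathrm{err}_{\ell,a}\Big)\pmod{\mathcal D_\ell},
$$
where $\operatorname{rms}\|\mathrm{err}_\ell\|\le C\sqrt{t_*+\sigma_0}$.

The Gram matrix of $\bar n$ has a bounded inverse. By Lemma D.1, in each top MLP sublayer the sum has distance at least $c$ from $\mathcal D_\ell$ for some $a$. The same holds in attention when $\kappa\ge1$. Taking the rms proves (ii). ∎

## E. Proof of Theorem 3.3

Appendix D.2 shows that $\|\nabla\mathcal L\|\asymp\sigma$.

**Lower bound.** By (13),
$$
(\nabla_{W_\ell}\mathcal L)^*w=\frac{\sigma\epsilon}\mu\sum_a\langle w,G_{\ell,a}\rangle o_{\ell,a}.
$$
In top MLP sublayers the sum has norm at least $c$. This follows from (12), Lemmas B.2 and C.1, and the nondegeneracy of $\phi(\bar x)$. Hence $\|\nabla_{E,W}\mathcal L\|^2\ge c\sigma^2/\mu^2$.

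**Upper bound.** We may assume $\kappa\ge1$. Together with $\lambda\le L$, this gives $\sigma\le C\epsilon\le C/\mu$. Write $\Pi^\perp_\ell=I-\Pi_\ell$, and at step $m$ put
$$
\Xi_m=\frac1\mu+\frac{\|T\Delta E\|}\lambda+\max_\ell\frac{\|T\Delta W_\ell\|}\kappa+\operatorname{rms}\|\Pi^\perp_\ell\Delta U_\ell\| .
$$
We show that $\Xi_m$ controls both passes and then bound its growth.

*Forward pass.* By (7),
$$
\|\Pi_\ell^\perp x_\ell\|\le\beta_\ell+C\mu\|PH_{\ell-1}\|+\|\Pi_\ell^\perp\Delta U_\ell\|.
$$
Replacing $x_\ell$ by $\Pi_\ell x_\ell$ shows that $\|J^*_{W^\top}o_\ell\|\le C\|\Pi_\ell^\perp x_\ell\|$. Since $Pg^0=0$, equation (8) gives
$$
\mu\|PH_\ell\|\le C\Xi_m+\frac CL\sum_{j\le\ell}\|\Pi_j^\perp x_j\| .
$$
We have $\operatorname{rms}\beta_\ell\le C\epsilon\le C\Xi_m$. Gronwall's inequality therefore yields $\operatorname{rms}\|\Pi_\ell^\perp x_\ell\|\le C\Xi_m$.

*Backward pass.* Write $\zeta_\ell=\zeta_\ell(G_\ell)$. By (10),
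$$
\|\pi_\ell-\zeta_\ell\|\le2\|G_\ell\|/\mu+C\Xi_m .
$$
Let $\Lambda'$ be $\Lambda$ with $x_\ell$ replaced by $\Pi_\ell x_\ell$. Then $\Lambda'\zeta_\ell$ is $\mathcal G_U$-measurable, and so orthogonal to $d^0_\ell$. By Hölder's inequality,
$$
|\langle d^0_b,D_a\rangle|\le C\big(\|\pi_\ell-\zeta_\ell\|+\|\Pi^\perp_\ell x_\ell\|\big).
$$
Apart from the first update of $U$, the matrices in (9) have bounded operator norm. Hence
$$
\frac{\|G_{\ell-1}-G_\ell\|}\mu\le\frac CL\Big(\frac1\mu+\max_{a,b}|\langle d^0_b,D_a\rangle|\Big)\le\frac CL\Big(\frac{\|G_\ell\|}\mu+\Xi_m+\|\Pi_\ell^\perp x_\ell\|\Big).
$$
Since $\|G_{2L}\|\le C$, Gronwall's inequality gives $\|G_\ell\|/\mu\le C\Xi_m$.

*Update.* The variable $\zeta_\ell$ is uniformly sub-Gaussian. Splitting on the event $|\zeta_\ell|\le\Omega$, with $\Omega=C\sqrt{\log(e\mu)}$, gives
$$
\|\Pi_\ell^\perp D_\ell\|\le C\|\pi_\ell-\zeta_\ell\|+\|(\Lambda-\Lambda')\zeta_\ell\|\le C\big(\Xi_m+\Omega\|\Pi_\ell^\perp x_\ell\|\big).
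$$
By (14), $\Xi_{m+1}\le(1+C\Omega\gamma)\Xi_m$. Since $\Xi_1=1/\mu$, we get $\Xi_m\le e^{C\Omega}/\mu\le C\mu^{-1/2}$. Thus, throughout the window,
$$
\|G_\ell\|/\mu+\|\pi_\ell-\zeta_\ell\|\le C\mu^{-1/2}. \tag{16}
$$
Equation (13) now gives $\|\nabla_{E,W}\mathcal L\|^2\le C\sigma^2/\mu$. ∎

## F. Proof of Theorem 3.4

Write $t=t_m$. We may assume $t\ge\sigma$, since otherwise $t^2\le C\epsilon$ and the claim is trivial. Then $\tau\le Ct$ at all steps up to $m$. Work in a top attention sublayer, and put
$$
\alpha=\alpha_{a_1},\qquad\hat n=\sum_b\omega_b\bar n_b,\qquad v_b=\omega_b\langle\hat n,\bar n_b-\hat n\rangle,\qquad\hat v=\sum_bv_b\bar n_b .
$$
Note that $\sum_bv_b=0$.

**The tokens can be distinguished.** The vectors $u_b=\bar n_b-\hat n$ satisfy
$$
\sum_b\omega_bu_b=0,\qquad\|u_b\|^2=1-\|\hat n\|^2-2v_b/\omega_b .
$$
For the majority token $b_*$, the first identity gives
$$
\|u_{b_*}\|\le\frac{1-\omega_{b_*}}{\omega_{b_*}}\max_b\|u_b\|.
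$$
The factor is less than one, and the maximum is at least $c$ by Lemma A.1. Two of the numbers $\|u_b\|^2$ therefore differ by at least $c$. Hence $\max_b|v_b|\ge c$ and $\|\hat v\|\ge c$.

**The values align with the gradient.** Put $\varpi=t+\sqrt\delta+\mu^{-1/2}$. Consider a step $m'$ with $1\le m'<m$. By (12), (16) and Lemma C.1, both $\pi_a$ and $\zeta_a$ equal $\alpha_a\psi+O(\varpi)$. Summing (14) gives
$$
\Delta U=-t_{m'}\big(\alpha\psi\otimes\hat n+O(\varpi)\big).
$$

Decompose
$$
\langle\pi_a,x_b\rangle=\langle\pi_a,J_Un_b\rangle+\langle\pi_a-\zeta_a,e_b\rangle+\langle\zeta_a,e_b\rangle .
$$

- In the first product, the four terms of (10) contribute $0$, $O(\|Pn\|)$, $O(\beta'_\ell)$ and $O(\|\Delta W\|\|G\|/\mu)$. We have $\|Pn\|\le Ct/\mu$, and summing (13) gives $\|\Delta W\|\le Ct$. By (16), this product is $O(t\varpi+\beta'_\ell)$.
- The second product is $O(t\varpi+\beta_\ell)$, by (16) and Lemma B.2.
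- The third product is $\langle\zeta_a,\Delta Un_b\rangle+O(\beta_\ell)$, by (7) and $\zeta\perp d^0$.

Since $A_{ab}=\omega_b+O(t)$, it follows that
$$
s_{ab}/\sigma=-t_{m'}\,\alpha_a\alpha\|\psi\|^2v_b+O(t\varpi+\beta_\ell+\beta'_\ell).
$$

**The queries and keys follow.** Put
$$
\vartheta=\rho\alpha^2\|\psi\|^2\gamma\sum_{m'=1}^{m-1}t_{m'},\qquad\mathcal R_\ell=\beta_\ell(\theta^m)+\gamma\sum_{m'=1}^{m-1}(\beta_\ell+\beta'_\ell)(\theta^{m'}).
$$
For $m\ge3$ we have $t^2/4\le\gamma\sum_{m'}t_{m'}\le t^2/2$, so $\vartheta\asymp t^2$. Also $\operatorname{rms}\mathcal R_\ell\le C\epsilon$.

Lemma B.2 gives $q=J_Q\bar n+O(t)$ and $k=J_K\bar n+O(t)$. Summing (14), we obtain at step $m$
$$
\Delta Q=\vartheta\,(J_K\hat v)\otimes\bar n_{a_1}+O(t^2\varpi+\mathcal R_\ell),\qquad\Delta K=\vartheta\,(J_Q\bar n_{a_1})\otimes\hat v+O(t^2\varpi+\mathcal R_\ell).
$$
Expand $\langle q_{a_1},k_b\rangle$, using $\|\Delta K\|\le Ct$ for the product of the two updates. This gives
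$$
S_{a_1b}=2\vartheta\langle\hat v,\bar n_b\rangle+O(t^2\varpi+\mathcal R_\ell).
$$
Multiply by $v_b$ and sum over $b$. Since $\sum_bv_b=0$ and $\|\hat v\|\ge c$,
$$
\operatorname{osc}_\ell\ge ct^2-C(t^2\varpi+\mathcal R_\ell).
$$
These constants do not depend on $\delta$. Choose $\delta$, $t_*$ and $1/\kappa_0$ so small that $C\varpi\le c/2$, and reduce $\sigma_0$ so that $\delta L\ge4$. Taking the rms over the top attention sublayers finishes the proof. ∎

## G. Related Work

**Depth limits and internal learning.** Yang et al. (2024) observed that multi-layer blocks linearize under the multiplier $L^{-1/2}$. Bordelon et al. (2024) found frozen block weights and uniform attention by dynamical mean-field theory. Dey et al. (2025) single out the multiplier $1/L$, and Chizat (2025) characterizes the residual scales that permit maximal local updates in two-layer blocks. These analyses keep the stream of order one, so our results do not contradict them.

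Yao et al. (2025) prove an infinite-depth training limit for one-layer blocks. Yao et al. (2026) give one-update stability conditions for unnormalized Transformers, which at multiplier $L^{-1/2}$ ask for a bounded learning rate. We know of no earlier proof of stable descent with order-one internal learning at this multiplier, nor of the reversed phase.

**Normalization and large steps.** The rescaling symmetry in Section 4.2 appears in Blake et al. (2024, Appendix F). The idea that norm growth lowers the effective learning rate is analyzed by Arora et al. (2019). Large early steps are studied by Lewkowycz et al. (2020) and Ba et al. (2022). Haas et al. (2025) study useful training above the nominally stable rate as width grows. Our contribution is the dependence on depth.

**Operator descriptions of width limits.** Proposition 2.2 restates the Master Theorem, in the spirit of the operator notation of Yang & Littwin (2023). It parallels the Fock-space model of a circular element (Voiculescu et al., 1992). The split into Gaussian, learning and interaction terms, and the measure of internal movement, come from the NFD paper.
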